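# Sharp consistency theory in network models with growing numbers of covariates and node parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the moment estimator in the covariate-assisted β-model with a general link, $n$ nodes and $p$ deterministic covariates. The network may be sparse and $p$ may exceed $n$. Let $D$ be the smallest information per node and $M$ the total information. Under an eigenvalue condition on the design, the estimator is uniformly consistent if $(1/D+p/M)(\log n+\sqrt p)\to0$. When all pairs carry comparable information, this condition is necessary in the worst case, and our error rates are exact. For logistic and Poisson edges the exact conditions are weaker: $D/\log n\to\infty$ and $p=o(M^{2/3})$. In a dense network, the degree parameters therefore tolerate $o(n^{4/3})$ covariates and no more.

## 1 Introduction

Degree heterogeneity and homophily are two basic features of network data. The β-model (Chatterjee, Diaconis and Sly, 2011) describes the first by one parameter $\beta_i$ per node. Graham (2017) added a regression term $z_{ij}^\top\gamma$ for the second. Wang, Zhang and Yan (2022), hereafter WZY, extended the model to weighted edges and general links. Their Theorem 1 gives existence and uniform consistency of a moment estimator. It keeps the number $p$ of covariates fixed, and in the logistic model it needs edge density $\rho\gg(\log n/n)^{1/8}$. They ask whether the density condition can be relaxed.

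Later work treats sparsity or dimension in related settings. Feng, Jin, Tian and Yan (2026) reach densities near $\log n/n$ with a cycle-counting estimator, without covariates. Yan, Li and Zhang (2026) allow diverging node parameters in a penalized logistic likelihood, with $p$ fixed. Wu, Wang and Yan (2026) give a bipartite version of WZY. The closest result with growing $p$ that we know is that of Yan (2025), for the Bradley–Terry analogue of the logistic model.

In this paper we determine how sparse the network, and how large $p$, can be for the estimator of WZY. The table compares results for the logistic link, with $M\asymp n^2\rho$. Errors are in $\ell_\infty$ norm unless marked.

| | Conditions | Error of $\hat\beta$ | Error of $\hat\gamma$ |
|---|---|---|---|
| WZY | $p$ fixed, $\rho\gg(\log n/n)^{1/8}$ | $\rho^{-1}\sqrt{\log n/n}$ | $\log n/(n\rho^4)$ |
| Yan (2025, Theorem 1) | $p\ll n/\log n$, $\rho\asymp1$ | $\sqrt{p\log n/n}$ | $\sqrt{p\log n/n}$ (in $\ell_2$) |
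| Theorem 3 below | $p\ll M^{2/3}$, $\rho\gg\log n/n$ | $\sqrt{(n+p)\log n/M}+p^{3/2}/M$ | $\sqrt{\log(2p)/M}+p/M$ |

No entry of the last row can be improved.

Instead of running Newton's method from the true parameter, we compare the estimator with a random approximate solution. The covariate part of the difference is bounded in $\ell_2$ and the node part in $\ell_\infty$. Leverage conditions and the exponent $2/3$ appear in sufficient conditions for robust linear regression (Portnoy, 1985; Mammen, 1989). There the exponent restricts the total dimension, which here is $n+p$ and exceeds $M^{2/3}$ once $\rho\ll n^{-1/2}$.

Sections 2 and 3 describe the model and the estimator. Section 4 gives the general theorem and the lower bounds, Section 5 treats specific links, and Section 6 discusses limitations. All proofs are in Section 7.

## 2 Covariate-assisted β-model

Each of the $N=n(n-1)/2$ pairs $e=\{i,j\}$ has a weight $a_e$ and a deterministic covariate $z_e\in\mathbb R^p$. Let $T_e\in\mathbb R^n$ have ones in positions $i,j$ and zeros elsewhere. Put $x_e=(T_e^\top,z_e^\top)^\top$ and $\theta=(\beta^\top,\gamma^\top)^\top$. With a star marking the true value, the model is
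$$\mathbb Ea_e=\mu(\pi_e),\qquad \pi_e=x_e^\top\theta^*=\beta_i^*+\beta_j^*+z_e^\top\gamma^*.$$
The known function $\mu$ is continuously differentiable, with $\mu'>0$ on $\mathbb R$. Let $T$ and $X$ have rows $T_e^\top$ and $x_e^\top$. For identifiability, $X$ has full column rank. All quantities may depend on $n$. Edges are independent in the following examples.

**Example 1** (Binary edges). The weights are Bernoulli, with $\mu(t)=e^t/(1+e^t)$ (logistic) or $\mu=\Phi$ (probit).

**Example 2** (Counts). The weights are Poisson, with $\mu(t)=e^t$.

**Example 3** (Signed edges). For $0<\rho\le1$, let $\mathbb P(a_e=\pm1)=\rho(1\pm\tanh\pi_e)/2$, and $a_e=0$ otherwise. Then $\mu=\rho\tanh$. For $\rho=1$ this is the logistic model for $(a_e+1)/2$ with parameter $2\theta$.

## 3 Parameter estimation

The moment estimator $\hat\theta$ of WZY matches the degrees and the covariate totals to their expectations:
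$$\sum_e x_e\{\mu(x_e^\top\hat\theta)-a_e\}=0.\tag{1}$$
It uses no penalty or constraint. In the logistic and Poisson models it is the maximum likelihood estimator.

## 4 Asymptotic properties

For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_{\max}$ the largest absolute entry. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$. Put $\xi_e=a_e-\mathbb Ea_e$, $w_e=\mu'(\pi_e)$, $W=\operatorname{diag}(w_e)$ and $v_i=\sum_{j\ne i}w_{ij}$. Define
$$J=X^\top WX,\quad V=T^\top WT,\quad B=V^{-1}\sum_ew_eT_ez_e^\top,\quad \tilde z_e=z_e-B^\top T_e,\quad H=\sum_ew_e\tilde z_e\tilde z_e^\top .$$
Thus $H$ is the profiled Jacobian of WZY. The positive numbers $L$ and $\phi$ below may depend on $n$.

**Assumption 1.** For all $e$ and $|t|\le1/(2L)$, we have $|\mu'(\pi_e+t)-w_e|\le Lw_e|t|$.

**Assumption 2.** If $\max_e|t_e|\le1/(\phi L)$, then $\log\mathbb E\exp(\sum_et_e\xi_e)\le\phi\sum_ew_et_e^2$.

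Since $e^x\le1+x+x^2$ for $|x|\le1$, the logistic and Poisson models satisfy both assumptions with $L=2$ and $\phi=1$, whatever the parameters. Example 3 satisfies them with $L=4$ and $\phi=\max_e\cosh^2\pi_e$.

Independence is not required. If the edges split into $k$ families, each satisfying Assumption 2, then Hölder's inequality gives the assumption with $k\phi$ in place of $\phi$, as in Janson (2004).

### 4.1 Consistency

The design enters through the leverages $\ell_e=x_e^\top J^{-1}x_e$ and the numbers
$$\ell=\max_e\ell_e,\quad \Gamma=\sum_ew_e\ell_e^2\le(n+p)\ell,\quad \lambda=\max_ez_e^\top H^{-1}z_e,\quad \nu=\max_e\|H^{-1}\tilde z_e\|_\infty .$$
Let $\Lambda\ge1$ be the smallest number such that $\|\alpha\|_\infty\le\Lambda\|y\|_\infty$ whenever $\alpha\in\mathbb R^n$, $y\in\mathbb R^N$ and $\bar w_e\in[w_e/2,3w_e/2]$ satisfy
$$\sum_{j\ne i}\bar w_{ij}(\alpha_i+\alpha_j-y_{ij})=0,\qquad i=1,\dots,n.\tag{2}$$
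Lemma 1 bounds $\Lambda$ explicitly.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\phi L^2\ell\log n\to0$. With probability $1-O(n^{-2})$, equation (1) has exactly one solution. It satisfies*
$$\|\hat\gamma-\gamma^*\|_\infty=O_p\Big(\|H^{-1}\|_{\max}^{1/2}\big\{\sqrt{\phi\log(2p)}+\phi L\sqrt\Gamma\big\}+\phi^2L^3\nu\Gamma\Big).\tag{3}$$
*Suppose also that $R_n:=\phi L\Lambda(\ell\log n+\sqrt{\lambda\Gamma})=o(1/L)$. Then the last term in (3) can be deleted and, uniformly in $i$,*
$$|\hat\beta_i-\beta_i^*|\le4\sqrt{\phi(J^{-1})_{ii}\log n}+O_p(R_n).$$

To make the bounds explicit, call a sequence of models *regular* if:

- (R1) Assumptions 1 and 2 hold with constant $L$ and $\phi$, and $\max_e\|z_e\|_\infty\lesssim1$.
- (R2) $w_{ij}\asymp\omega_i\omega_j$ for some positive $\omega_i$ with $\max_i\omega_i\le\frac13\sum_j\omega_j$.
- (R3) The smallest eigenvalue of $H$ is $\gtrsim M$, where $M=\sum_ew_e$.

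Condition (R2) puts no bound on the ratio of the largest to the smallest degree. Write
$$D=\min_iv_i,\qquad \eta=\frac1D+\frac pM,\qquad \kappa=M\|H^{-1}\|_\infty .$$
Condition (R3) is weaker than $\kappa\lesssim1$, and it implies $\kappa\lesssim\sqrt p$.

**Corollary 1.** *In a regular model with $\eta\log n\to0$, the estimator exists and is unique with probability tending to one. If $\kappa\eta=O(1)$, then*
$$\|\hat\gamma-\gamma^*\|_\infty=O_p\Big(\sqrt{\log(2p)/M}+\eta\Big).\tag{4}$$
*If $\sqrt p\,\eta\to0$, then (4) holds and*
$$\|\hat\beta-\beta^*\|_\infty=O_p\Big(\sqrt{\eta\log n}+\sqrt p\,\eta\Big).\tag{5}$$

**Comparison with WZY.** Let $p$ be fixed, and use their constants $b_{n0},b_{n1},b_{n2},h_n,\kappa_n$. Suppose, as in their three applications, that $b_{n2}h_n\gtrsim b_{n0}^2$ and that $|\mu''|\lesssim b_{n2}$ within distance $b_{n0}/b_{n2}$ of each $\pi_e$. We may then take $L\asymp b_{n2}/b_{n0}$ and $\phi\asymp h_n^2/b_{n0}$, and Lemma 1 gives $\Lambda\lesssim b_{n1}/b_{n0}$. Their hypothesis implies
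$$(\kappa_nb_{n1})^2\cdot\frac{b_{n1}^2}{b_{n0}^2}\cdot\frac{b_{n2}^2h_n^2}{b_{n0}^4}=o(n/\log n),$$
where each of the three factors is $\gtrsim1$. By (8) below, $\ell$ and $(J^{-1})_{ii}$ are then $\lesssim1/(nb_{n0})$, while $\Gamma\lesssim1/b_{n0}$ and $\lambda\lesssim\kappa_n/n^2$. Both conditions of Theorem 1 follow. We recover their rate for $\hat\beta$, and improve their rate for $\hat\gamma$ by the factor $b_{n1}\sqrt{\kappa_n/b_{n0}}\,\log n\gtrsim\log n$.

### 4.2 Sharpness

A regular model has *density* $\rho$ if $w_e\asymp\rho$ for all $e$. Then $D\asymp n\rho$, $M\asymp n^2\rho$ and $\eta\asymp(n+p)/M$.

Given $n,\rho,p$, we say that an estimator has *worst-case error at least* $\delta_n$ if the following holds for all large $n$. In some regular model of density $\rho$ with at most $p$ covariates, its $\ell_\infty$ error is $\gtrsim\delta_n$ with probability at least $1/5$. All constants here are absolute, and an undefined estimator has infinite error.

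**Theorem 2.** *Consider Example 3 with $0<\rho\le1$ and $2\le p\le n^2/100$.*

*(a) Every estimator has worst-case error at least $\min\{1,\sqrt{\log(2p)/M}\}$ for $\gamma$, and at least $\min\{1,\sqrt{\eta\log n}\}$ for $\beta$.*

*(b) If $\eta\log n\to0$, then $\hat\gamma$ has worst-case error at least $\eta$, and $\hat\beta$ has worst-case error at least $\sqrt p\,\eta$. This occurs in models with $\kappa\asymp1$, $\beta^*=0$ and $\|\gamma^*\|_2\le1$.*

*(c) If $\rho=1$ and $p\ge n^2/\log n$, there are regular models in which (1) has no solution with probability tending to one.*

Thus all four terms in (4) and (5) are needed. Moreover, $\hat\beta$ is uniformly consistent in all regular models of density $\rho$ with at most $p$ covariates **if and only if**
$$\eta\,(\log n+\sqrt p)\to0.\tag{6}$$
The dense logistic model has two different thresholds. Existence holds for $p=o(n^2/\log n)$, and so does consistency of $\hat\gamma$ when $\kappa$ is bounded. Consistency of $\hat\beta$ is guaranteed exactly when $p=o(n^{4/3})$.

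## 5 Applications

### 5.1 The logistic and Poisson models

Condition (6) forces $p=o(D^2)$, which is restrictive in very sparse networks. For these two links the restriction can be removed. The underlying cancellation is familiar from the absence of incidental parameter bias in dense Poisson models with fixed $p$ (Fernández-Val and Weidner, 2016).

**Theorem 3.** *Consider regular logistic or Poisson models with $\mathbb Ea_e\asymp w_e\asymp\rho\le1$. If $D/\log n\to\infty$ and $p=o(M^{2/3})$, then*
$$\|\hat\gamma-\gamma^*\|_\infty=O_p\Big(\sqrt{\frac{\log(2p)}M}+\frac pM\Big),\qquad \|\hat\beta-\beta^*\|_\infty=O_p\Big(\sqrt{\eta\log n}+\frac{p^{3/2}}M\Big).\tag{7}$$
*For $2\le p\le n^2/100$ and for each of the two links, these are the exact worst-case orders. If either condition fails, $\hat\beta$ is inconsistent along some sequence of such models.*

For example, expected degrees of order $(\log n)^2$ allow $n^{2/3}$ covariates.

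### 5.2 The probit model

Here (R2) can fail, but Theorem 1 still applies.

**Corollary 2.** *In the probit model, suppose that $\|z_e\|_\infty$ and $|z_e^\top\gamma^*|$ are uniformly bounded, and that $\|X\theta\|_2^2\gtrsim n^2\|\gamma\|_2^2$ for all $\theta$. Fix $0<\delta<1$ and $\zeta<\min\{2-2\delta,(4-2\delta)/3\}$. If $\max_e\pi_e^2\le2\delta\log n$ and $p\le n^\zeta$, then $\|\hat\theta-\theta^*\|_\infty=o_p(1)$.*

The probit result of WZY requires $\max_e\pi_e^2<\frac13\log n$. Corollary 2 replaces $1/3$ by any constant below $2$, and $2$ is best possible. Indeed, if $\delta>1$ and all $\pi_e=-\sqrt{2\delta\log n}$, then node 1 is isolated with probability tending to one, and (1) has no solution.

## 6 Discussion

WZY also ask how fast the covariates may diverge. Theorem 1 does not assume that they are bounded. Take $p$ fixed and a model of density 1 that is regular except that $z_*=\max_e\|z_e\|_\infty$ diverges. Identity (8) bounds $\ell$ and $(J^{-1})_{ii}$ by a multiple of $1/n+z_*^2/n^2$, and $\Gamma$ by a multiple of $1+z_*^2/n^2$. Since $\lambda\lesssim z_*^2/n^2$, consistency holds for $z_*=o(n/\sqrt{\log n})$.

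Our lower bounds concern comparable weights $w_e$, and we do not claim that (4) and (5) are exact for every heterogeneous degree sequence. The bias terms are lower bounds for the moment estimator only, so a corrected estimator may do better. We have not studied limiting distributions.

## 7 Appendix

### 7.1 Preliminaries

Products and functions of vectors are taken entrywise. Let $\langle y,y'\rangle_w=\sum_ew_ey_ey'_e$, with norm $\|\cdot\|_w$. The orthogonal projection onto the range of $X$ is $P=XJ^{-1}X^\top W$.

Since $\sum_ew_e\tilde z_eT_e^\top=0$, block inversion shows that the lower diagonal block of $J^{-1}$ is $H^{-1}$, and that for $i\le n$
$$\ell_e=T_e^\top V^{-1}T_e+\tilde z_e^\top H^{-1}\tilde z_e,\qquad (J^{-1})_{ii}=(V^{-1}+BH^{-1}B^\top)_{ii}.\tag{8}$$
For the same reason, every $\theta$ satisfies
$$\gamma=H^{-1}\sum_ew_e\tilde z_e(X\theta)_e,\qquad \gamma^\top H\gamma=\min_\beta\|X\theta\|_w^2.\tag{9}$$
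Define the linearized solution $\tilde\theta=\theta^*+J^{-1}X^\top\xi$, and put $g=X(\tilde\theta-\theta^*)$. Then $g=g^0+g^1$, where
$$g^0_{ij}=f_i+f_j,\qquad f=V^{-1}T^\top\xi,\qquad g^1_e=\tilde z_e^\top(\tilde\gamma-\gamma^*).$$

Part (a) of the next lemma uses a max–min contraction of the kind in Chatterjee, Diaconis and Sly (2011). Part (b) adapts level-set arguments used for paired comparisons (Han, Xu and Chen, 2023) and for electrical flows.

**Lemma 1.** *Let $n\ge3$ and $C_0\ge1$.*

*(a) If $\omega_i\omega_j\le w_{ij}\le C_0\omega_i\omega_j$ and $\max_i\omega_i\le\Omega/3$, where $\Omega=\sum_j\omega_j$, then $\Lambda\le10C_0$.*

*(b) Suppose the nodes fall into $K$ classes, with $w_{ij}\le C_0w_{i'j}$ whenever $i,i'$ share a class and $j\ne i,i'$. Then $\Lambda\le12C_0K\log_2(2n)$.*

*Proof.* Let (2) hold with $\|y\|_\infty\le1$.

(a) Put $\bar p_{ij}=\bar w_{ij}/\sum_{k\ne i}\bar w_{ik}$ and $\bar p_{ii}=0$. Then $|\alpha_i+\sum_j\bar p_{ij}\alpha_j|\le1$. For $j\ne i$ we have $\bar p_{ij}\ge\omega_j/(3C_0\Omega)$, so any two rows of $\bar p$ share mass at least $1/(9C_0)$. Subtracting the rows at which $\alpha$ is largest and smallest gives
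$$\alpha_{\max}-\alpha_{\min}\le2+\{1-1/(9C_0)\}(\alpha_{\max}-\alpha_{\min}).$$
The same two rows give $|\alpha_{\max}+\alpha_{\min}|\le1$. Hence $\|\alpha\|_\infty\le9C_0+1/2$.

(b) Split each class by the sign of $\alpha_i$. For $0\le t<\|\alpha\|_\infty$, call $i$ active if $|\alpha_i|>t$. Let $\sigma_i=\operatorname{sign}\alpha_i$ for active $i$, and $\sigma_i=0$ otherwise. Multiply equation $i$ of (2) by $\sigma_i$ and add. Pairs with $\sigma_j=-\sigma_i$ cancel. In every other term with $i$ active, $\sigma_i(\alpha_i+\alpha_j-y_{ij})\ge|\alpha_i|-t-1$. Thus
$$\sum_{i\text{ active}}c_i(|\alpha_i|-t-1)\le0,\qquad c_i=\sum_{j\ne i:\ \sigma_j\ne-\sigma_i}\bar w_{ij}.$$
Since $n\ge3$, some $c_i$ is positive. So the same inequality holds within one of the $2K$ classes that has positive total weight. Within that class $c_i\le3C_0c_{i'}$. The mean of $|\alpha_i|-t$ over its active nodes is therefore at most $3C_0$, and at most half of them remain active at level $t+6C_0$. Each class is empty after at most $\log_2(2n)$ such halvings. ∎

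**Lemma 2.** *Suppose Assumption 2 holds and $\phi L^2\ell\log n\to0$. For large $n$ and every $c\ne0$, the variable $Y=c^\top(\tilde\theta-\theta^*)/(\phi\,c^\top J^{-1}c)^{1/2}$ satisfies $\mathbb EY^4\lesssim1$ and*
$$\mathbb P(|Y|>2x)\le2e^{-x^2},\qquad 0\le x\le2\sqrt{\log n}.$$

*Proof.* Write $Y=\sum_ek_e\xi_e$. Then $\sum_ew_ek_e^2=1/\phi$, and $|k_e|\le\sqrt{\ell/\phi}$ by Cauchy–Schwarz. Hence $\mathbb Ee^{tY}\le e^{t^2}$ for $|t|\le(\phi L^2\ell)^{-1/2}$. Take $t=\pm1$ for the moment and $t=\pm x$ for the tail. ∎

Finally, suppose the $\xi_e$ are independent with $\mathbb E\xi_e^2+\mathbb E\xi_e^4\lesssim w_e$. Distinct monomials of degree two in $\xi$ are uncorrelated, so every matrix $Q$ satisfies
$$\operatorname{Var}(\xi^\top Q\xi)\lesssim\|W^{1/2}QW^{1/2}\|_F^2+\sum_ew_eQ_{ee}^2.\tag{10}$$

### 7.2 Error bound between $\hat\theta$ and an approximate solution

The next lemma is deterministic. Its use of quadratic growth near a point and linear growth farther away is in the spirit of Bach (2010). For any $\check\theta$, put $u=X(\check\theta-\theta^*)$ and define $r$ by
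$$\mu(\pi+u)-\mu(\pi)=w\,(g+r).\tag{11}$$

**Lemma 3.** *Let Assumption 1 hold and put $\varepsilon=1/(4L)$. Suppose $\|u\|_\infty\le\varepsilon$ and $\|r\|_\infty\le\varepsilon/4$.*

*(a) Equation (1) has a unique solution, and $h=X(\hat\theta-\check\theta)$ satisfies*
$$\sum_ew_e|h_e|\min(|h_e|,\varepsilon)\le4\|r\|_w^2.$$

*(b) Let $\Delta=\|r\|_\infty+\sqrt\lambda\,\|Pr\|_w$. If $6\Lambda\Delta<\varepsilon$, then $\|h\|_w\le2\|Pr\|_w$ and $\|\hat\beta-\check\beta\|_\infty\le2\Lambda\Delta$.*

*(c) If $L$ is constant, $\|P\|_\infty\lesssim1$ and $\|u\|_\infty+\|r\|_\infty\to0$, then $\|h+Pr\|_w\le o(1)\|Pr\|_w$.*

*Proof.* Let $m_e(y)=\mu(\pi_e+u_e+y)-\mu(\pi_e+u_e)$. Within $2\varepsilon$ of $\pi_e$, the derivative $\mu'$ lies in $[w_e/2,3w_e/2]$. By monotonicity, for every real $y$, $m_e(y)$ has the sign of $y$ and $|m_e(y)|\ge\frac12w_e\min(|y|,\varepsilon)$.

For $t\in[0,1]$ and $h$ in the range of $X$, consider
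$$\sum_ex_e\{m_e(h_e)+tw_er_e\}=0.\tag{12}$$
Because $X^\top Wg=X^\top\xi$, the case $t=1$ is (1). Equation (12) is the first-order condition for minimizing $\sum_e\int_0^{h_e}\{m_e(y)+tw_er_e\}\,dy$. Each summand is strictly convex. It also tends to infinity as $|h_e|\to\infty$, since $|r_e|\le\varepsilon/4$. So (12) has a unique solution $h(t)$. It is continuous in $t$ by the implicit function theorem, and $h(0)=0$.

(a) At $t=1$, equation (12) gives $\sum_eh_em_e(h_e)=-\langle r,h\rangle_w$. Hence
$$\tfrac12\sum_ew_e|h_e|\min(|h_e|,\varepsilon)\le\sum_ew_e|r_eh_e|.$$
Considering $|h_e|\le\varepsilon$ and $|h_e|>\varepsilon$ separately shows that $|r_eh_e|\le r_e^2+\frac14|h_e|\min(|h_e|,\varepsilon)$. This proves (a).

(b) Suppose $h=h(t)$ has $\|h\|_\infty\le\varepsilon$, and write $h_e=T_e^\top h_\beta+z_e^\top h_\gamma$. Then $m_e(h_e)=\bar w_eh_e$ with $\bar w_e\in[w_e/2,3w_e/2]$. Therefore $\frac12\|h\|_w^2\le|\langle Pr,h\rangle_w|$, which gives
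$$\|h\|_w\le2\|Pr\|_w.\tag{13}$$
By (9), $|z_e^\top h_\gamma|\le2\sqrt\lambda\|Pr\|_w$. The first $n$ equations of (12) have the form (2), with $\alpha=h_\beta$ and $y_e=-z_e^\top h_\gamma-tw_er_e/\bar w_e$. Hence $\|h_\beta\|_\infty\le2\Lambda\Delta$ and $\|h\|_\infty\le6\Lambda\Delta<\varepsilon$. By continuity $\|h(t)\|_\infty$ never reaches $\varepsilon$, so these bounds hold at $t=1$.

(c) While $\|h(t)\|_\infty\le\varepsilon$, equation (12) reads
$$h+tPr=-P\{(\bar w/w-1)h\},\qquad |\bar w_e/w_e-1|\le L(|u_e|+|h_e|).$$
If $\|u\|_\infty$ and $\|h\|_\infty$ are at most $\varepsilon/\|P\|_\infty$, this gives $\|h\|_\infty\le2\|P\|_\infty\|r\|_\infty=o(1)$. By continuity, that bound holds at $t=1$ for large $n$. Now take $\|\cdot\|_w$ in the display and use (13). ∎

### 7.3 Proofs for Theorem 1 and its corollaries

*Proof of Theorem 1.* Take $\check\theta=\tilde\theta$. Then $u=g$, and $|r_e|\le Lg_e^2/2$ whenever $|g_e|\le\varepsilon$. By Lemma 2, with probability $1-O(n^{-2})$,
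$$\|g\|_\infty\le4\sqrt{\phi\ell\log n}=o(1/L),\qquad |\tilde\beta_i-\beta_i^*|\le4\sqrt{\phi(J^{-1})_{ii}\log n}\quad\text{for all }i.$$
On this event Lemma 3 applies, and gives existence and uniqueness. Since $p\le N$, Lemma 2 also yields
$$\|\tilde\gamma-\gamma^*\|_\infty=O_p\big(\|H^{-1}\|_{\max}^{1/2}\sqrt{\phi\log(2p)}\big),\qquad \|r\|_w=O_p(\phi L\sqrt\Gamma).$$

By (9), $\hat\gamma-\tilde\gamma=\sum_ew_eH^{-1}\tilde z_eh_e$. Use Cauchy–Schwarz on the terms with $|h_e|\le\varepsilon$, and the definition of $\nu$ on the others. Lemma 3(a) gives
$$\|\hat\gamma-\tilde\gamma\|_\infty\le2\|H^{-1}\|_{\max}^{1/2}\|r\|_w+16L\nu\|r\|_w^2,$$
which proves (3).

Finally, $\Lambda\Delta=O_p(R_n)$. If $R_n=o(1/L)$, Lemma 3(b) applies with probability tending to one. It gives $\|\hat\beta-\tilde\beta\|_\infty=O_p(R_n)$. It also gives $\|h\|_w\le2\|r\|_w$, so Cauchy–Schwarz can be used on all terms above, and $\nu$ disappears. ∎

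*Proof of Corollary 1.* Lemma 1(a) gives $\Lambda\lesssim1$. Each column of $B$ solves (2) with $\bar w=w$ and $y$ a covariate. So the entries of $B$ and $\tilde z_e$ are bounded. Next,
$$\sum_{i<j}\omega_i\omega_j(\alpha_i+\alpha_j)^2=\sum_i\omega_i(\Omega-2\omega_i)\alpha_i^2+\Big(\sum_i\omega_i\alpha_i\Big)^2\gtrsim\sum_iv_i\alpha_i^2,$$
so the eigenvalues of $V$ are $\gtrsim D$. By (8) and (R3),
$$\ell,\ (J^{-1})_{ii}\lesssim\eta,\qquad \Gamma\lesssim M\eta^2,\qquad \lambda\lesssim p/M,\qquad \|H^{-1}\|_{\max}\lesssim1/M,\qquad \nu\lesssim\kappa/M.$$
The last term of (3) is thus $O(\kappa\eta^2)$, and $R_n\lesssim\eta\log n+\sqrt p\,\eta$. ∎

*Proof of Corollary 2.* We have $\Phi(1-\Phi)\le2\Phi'$ and $\mu'(\pi+t)/\mu'(\pi)=e^{-\pi t-t^2/2}$. So for large $n$ we may take $\phi=2$ and $L=4\sqrt{2\delta\log n}$.

Since $2\beta_i^*=\pi_{ij}+\pi_{ik}-\pi_{jk}+O(1)$, we have $\|\beta^*\|_\infty\lesssim\sqrt{\log n}$. Classify the nodes by $\lfloor\beta_i^*\rfloor$. Lemma 1(b) applies with $K\lesssim\sqrt{\log n}$ and $C_0=e^{O(\sqrt{\log n})}$, so $\Lambda=n^{o(1)}$.

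Also $w_e\gtrsim n^{-\delta}$, so $J$ dominates a multiple of $n^{-\delta}X^\top X$. Put $\eta'=(n+p)n^{\delta-2}$. The preceding proof, applied with unit weights, gives
$$\ell,\ (J^{-1})_{ii}\lesssim\eta',\qquad \lambda\lesssim pn^{\delta-2},\qquad \|H^{-1}\|_{\max}\lesssim n^{\delta-2}.$$
Use $\Gamma\le(n+p)\ell$. As $\sqrt p\,\eta'$ is bounded by a negative power of $n$, both conditions of Theorem 1 hold and its bounds tend to zero. ∎

### 7.4 Proof of Theorem 2

**The designs.** Let $q$ be the largest power of 4 with $2q\le p$, so that $q>p/8$. Form $\lfloor n/6\rfloor$ disjoint groups of six nodes. Within each group, give the nodes the six combinations of a sign $\sigma_i=\pm1$ and one of three colours.

Choose $q$ disjoint collections, each of $m=\lfloor\binom{\lfloor n/6\rfloor}2/q\rfloor\asymp n^2/q$ pairs of groups. *Cell* $b$ consists of the $36m$ edges that join the pairs in collection $b$. Define three patterns, equal to zero outside the cells and given inside them by
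$$\chi^1_{ij}=\sigma_i\sigma_j1\{\text{same colour}\},\quad \chi^2_{ij}=\sigma_i\sigma_j1\{\text{different colours}\},\quad \chi^3_{ij}=3\cdot1\{\text{same colour}\}-1.$$
Each pattern sums to zero over the edges at any node in any cell.

In this subsection we use $\chi^1$ and $\chi^2$, whose supports $E_1,E_2$ are disjoint. Take a $q\times q$ Hadamard matrix $A$ and vectors $s_i\in[-1,1]^{2q}$. For $\gamma=(\gamma_1,\gamma_2)\in\mathbb R^{2q}$, put $\tau_k=A\gamma_k$ and $\alpha_i=\beta_i+s_i^\top\gamma$. Define the covariates by
$$x_e^\top\theta=\alpha_i+\alpha_j+\sum_k\chi_e^k\tau_{kb}\qquad\text{for }e=\{i,j\}\text{ in cell }b,\tag{14}$$
with the last sum omitted outside the cells.

The covariates are bounded. By (9) and $A^\top A=qI$, the model is regular whenever the $\pi_e$ are bounded. In the coordinates $(\alpha,\tau)$, neither the model nor the estimator depends on $A$ or the $s_i$.

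Suppose $w$ is constant on the support of each pattern used. Then the restrictions of the patterns to the cells are $w$-orthogonal to each other and to the columns of $T$. Consequently $H$ is diagonal, $\kappa\asymp1$ and $\|P\|_\infty\le2\Lambda+2\lesssim1$. The functional $\mathcal T_k(y)=\sum_e\chi^k_ey_e/\sum_e(\chi_e^k)^2$ then satisfies
$$\mathcal T_k(y)=\mathcal T_k(Py),\qquad |\mathcal T_k(y)|\lesssim M^{-1/2}\|Py\|_w,\qquad \mathcal T_k(X\hat\theta)=\bar\tau_k:=q^{-1}\sum_b\hat\tau_{kb}.\tag{15}$$

We use two Hadamard matrices. The Sylvester matrix $A_1$ has first column $\mathbf 1$, so with it the first coordinate of $\hat\gamma_k$ is $\bar\tau_k$. The matrix $A_2$ is a Kronecker power of $\mathbf 1\mathbf 1^\top-2I_4$. It satisfies $A_2\mathbf 1=\sqrt q\,\mathbf 1$, so with it $\mathbf 1^\top\hat\gamma_k=\sqrt q\,\bar\tau_k$.

**Part (a).** We use the following consequence of Tsybakov (2009, Theorem 2.5). Suppose a null value and $K\ge2$ alternatives are pairwise $\epsilon$-separated, and each alternative has Kullback–Leibler divergence at most $(\log K)/100$ from the null. Then any estimator errs by at least $\epsilon/2$, with probability at least $1/5$, at one of these values.

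Take the null $\theta=0$. For bounded predictors the divergence is $\lesssim\rho\|X\theta\|_2^2$. With $\epsilon\le1$, consider three families.

1. Take $s_i=0$, $\beta=0$, and $\gamma$ equal to $\epsilon$ times a coordinate vector. Here $K=2q$, the divergence is $\lesssim M\epsilon^2$, and $\kappa\asymp1$.
2. Take $s_i=0$, $\gamma=0$, and $\beta$ equal to $\epsilon$ times a coordinate vector. Here $K=n$ and the divergence is $\lesssim D\epsilon^2$.
3. If $q\ge n$, let $s_i$ be row $i$ of $A$ followed by zeros, so that $\beta_i=\alpha_i-\tau_{1i}$. Take $\alpha=0$, $\tau_2=0$, and $\tau_1$ equal to $\epsilon$ times one of the first $n$ coordinate vectors. Here $K=n$ and the divergence is $\lesssim M\epsilon^2/q$.

The first family gives the bound for $\gamma$. The third gives the bound for $\beta$ when $q\ge n$. The second gives it when $q<n$, since then $\eta\asymp1/D$.

**Part (b).** Take $\alpha^*=0$ and $\tau^*_{kb}=t_k$, where $t_1=1/4$ and $t_2=1/2$. Since $\mu'$ is even, $w$ is constant on each $E_k$. With $\check\theta=\tilde\theta$,
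$$r_e=-\tanh(\pi_e)g_e^2+O(|g_e|^3),\qquad \|g\|_\infty=o_p(1),\qquad \|r\|_w=O_p(\sqrt M\eta).$$
Let $Y_k$ be the average of $g_e^2$ over $E_k$. Lemma 3(c) and (15) give
$$\bar\tau_k-t_k=\mathcal T_k(g)+\tanh(t_k)Y_k+o_p(\eta).\tag{16}$$

We have $Y_k=\xi^\top Q\xi$ with $0\preceq Q\preceq CM^{-1}XJ^{-1}X^\top$. So (10) gives $\operatorname{Var}Y_k\lesssim(n+p)/M^2=o(\eta^2)$.

To compute $\mathbb EY_k$, first note that $\sum_{E_k}g^0_eg^1_e=0$, by the zero-sum property of the patterns. The eigenvalues of $\Sigma=\operatorname{Cov}(f)$ are of order $1/D$. Hence the average of $|\Sigma_{ij}|$ over $E_k$ is $\lesssim\|\Sigma\|_F/n=o(1/D)$. The average of $\Sigma_{ii}+\Sigma_{jj}$ is a number $y_0\asymp1/D$. It is the same for $k=1,2$, because every node has twice as many edges in $E_2$ as in $E_1$. Finally, on $E_k$,
$$\mathbb E(g_e^1)^2=y_k:=\frac{(1-\rho\tanh^2t_k)\cosh^4t_k}{12km\rho}\asymp\frac pM,$$
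and $y_1\ge y_2$ because $\cosh^4(1/2)<2$. Thus $Y_k=y_0+y_k+o_p(\eta)$, with $y_0+y_k\asymp\eta$.

The variables $\mathcal T_1(g)$ and $\mathcal T_1(g)-\frac12\mathcal T_2(g)$ are centred sums of independent terms. They satisfy Lindeberg's condition since $M\to\infty$, so each is nonnegative with probability tending to $1/2$. Also $t_1=t_2/2$ and $\tanh t_1>\frac12\tanh t_2$. By (16), for some $c>0$ each of the events
$$\bar\tau_1-t_1\ge c\eta,\qquad \bar\tau_1-\tfrac12\bar\tau_2\ge c\eta$$
has probability at least $1/2-o(1)$.

With $A=A_1$ and $s_i=0$, the first event proves the claim for $\hat\gamma$.

For $\hat\beta$, take $A=A_2$ and $s=(\mathbf 1,-\frac12\mathbf 1)$. Consider the two designs $s_i\equiv s$ and $s_i\equiv-s$. Both have $\beta^*=0$, since $s^\top\gamma^*=0$. Their estimates of $\beta_1$ are $\hat\alpha_1\mp\sqrt q(\bar\tau_1-\frac12\bar\tau_2)$. On the second event, at least one of these has modulus at least $c\sqrt q\,\eta$. So one of the two designs has this error with probability at least $1/4-o(1)$. In all these designs $\|\gamma^*\|_2^2=t_1^2+t_2^2<1$.

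**Part (c).** Take $\theta^*=0$. Suppose $a_e=\chi_e^1$ on all $12m$ edges of $E_1$ in cell $b$. Then the equation for $\tau_{1b}$ has no solution, because $|\tanh|<1$. These events are independent over $b$, and each has probability $2^{-12m}$. Since $m\le n^2/(9p)\le(\log n)/9$, we have $q2^{-12m}\ge q/n\to\infty$. ∎

### 7.5 Proof of Theorem 3

Steps 1 and 2 assume only $\eta\log n\to0$. This follows from the conditions of the theorem, because then $M\gtrsim n$. In both models $\operatorname{Cov}(\xi)=W$ and $\operatorname{Cov}(f)=V^{-1}$, and $\rho/D^2\asymp1/M$.

**Step 1: a better approximate solution.** Lemma 2 applies to $f_i$ and $g_e^1$, which are linear in $\tilde\theta-\theta^*$. It gives
$$\|f\|_\infty+\|g^1\|_\infty=O_p(\sqrt{\eta\log n}),\qquad \mathbb Ef_i^4\lesssim D^{-2},\qquad \mathbb E(g_e^1)^4\lesssim(p/M)^2.$$
Take $\check\gamma=\tilde\gamma$ and $\check\beta_i=\tilde\beta_i-f_i+\log(1+f_i)$. Then $e^{u_{ij}}=(1+f_i)(1+f_j)e^{g^1_{ij}}$.

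Write $\mu_e=\mathbb Ea_e$. The increment $\mu(\pi_e+t)-\mu(\pi_e)$ equals $w_e(e^t-1)$ in the Poisson model. In the logistic model it equals $w_e(e^t-1)/\{1+\mu_e(e^t-1)\}$. With $F_{ij}=f_if_j$, definition (11) therefore gives, uniformly in $e$,
$$r_e=F_e+g_e^0g_e^1+F_eg_e^1+\{\tfrac12+o_p(1)\}(g_e^1)^2+O(\mu_eu_e^2),\tag{17}$$
with an absolute constant in the last term. In particular $\|r\|_\infty=O_p(\eta\log n)$.

**Step 2: the projected remainder.** We prove that
$$\|Pr\|_w=O_p(1+p/\sqrt M).\tag{18}$$
By the fourth-moment bounds, the last two terms of (17) have norm $O_p(p/\sqrt M+\rho\sqrt M/D)$, and $\rho\sqrt M/D\lesssim1$.

For the other terms, let $\psi_1,\dots,\psi_{n+p}$ be a $w$-orthonormal basis of the range of $X$. Choose it so that the first $p$ members span the residual covariates. Let $G^0=TV^{-1}T^\top$ and $G^1=XJ^{-1}X^\top-G^0$. Then
$$g^k=G^k\xi,\qquad G^kWG^k=G^k,\qquad G^0WG^1=0,\qquad \sum_{k\le p}\psi_{ke}^2=G^1_{ee}\lesssim p/M,\qquad \mathbb E\|g^1\|_w^2=p.$$

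*The terms $F$ and $Fg^1$.* We claim that every deterministic $y$ satisfies
$$\mathbb E\Big(\sum_ey_eF_e\Big)^2\lesssim\|y\|_2^2/D^2.\tag{19}$$
Let $S=\operatorname{diag}(1/v_i)$. The mean of the sum is $\sum_{i<j}y_{ij}(V^{-1})_{ij}$. It is $O(\|y\|_2/D)$, because
$$\|V^{-1}-S\|_F=\|V^{-1}(S^{-1}-V)S\|_F\lesssim n\rho/D^2\asymp1/D.$$
For the variance, view $y$ as a symmetric matrix $\mathsf Y$ with zero diagonal, and put $U=V^{-1}\mathsf YV^{-1}$. The sum equals $\frac12\xi^\top TUT^\top\xi$. By (10), its variance is $\lesssim(D^2+D)\|U\|_F^2\lesssim\|y\|_2^2/D^2$. This proves (19).

Summing (19) over $y=w\psi_k$ gives $\mathbb E\|PF\|_w^2\lesssim(n+p)\rho/D^2\asymp\eta$. Expanding $g^1$ in the basis and using Cauchy–Schwarz gives
$$\|P(Fg^1)\|_w^2\le\|g^1\|_w^2\sum_{k\le n+p}\sum_{k'\le p}\langle F,\psi_k\psi_{k'}\rangle_w^2.$$
By (19), the double sum has mean $\lesssim D^{-2}\sum_ew_e^2\ell_eG_{ee}^1\lesssim\eta p/M$. Hence
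$$\|PF\|_w=O_p(\sqrt\eta),\qquad \|P(Fg^1)\|_w=O_p(\sqrt\eta\,p/\sqrt M).\tag{20}$$

*The term $g^0g^1$.* Let $\psi$ be deterministic with $\|\psi\|_w=1$. Then $\langle\psi,g^0g^1\rangle_w=\xi^\top Q\xi$, where $Q=G^0W\operatorname{diag}(\psi)G^1$. Its mean is zero because $G^0WG^1=0$. The matrices $W^{1/2}G^kW^{1/2}$ are orthogonal projections, so
$$\|W^{1/2}QW^{1/2}\|_F^2\le\sum_ew_e\psi_e^2G^1_{ee}\lesssim p/M.$$
By Cauchy–Schwarz, $Q_{e'e'}^2\le G^0_{e'e'}\sum_ew_e\psi_e^2(G^1_{ee'})^2$. Hence $\sum_{e'}w_{e'}Q_{e'e'}^2\lesssim p/(DM)$. Now (10) gives
$$\mathbb E\langle\psi,g^0g^1\rangle_w^2\lesssim p/M.\tag{21}$$
So the projection of $g^0g^1$ on $\psi_1,\dots,\psi_p$ has squared norm $O_p(p^2/M)$.

Since $\sum_jw_{ij}g^1_{ij}=0$, its projection on the range of $T$ has squared norm at most a constant times
$$\frac1D\sum_i\Big(\sum_{j\ne i}w_{ij}f_jg^1_{ij}\Big)^2\le\frac{\|g^1\|_w^2}D\sum_i\sum_{k\le p}\Big(\sum_{j\ne i}w_{ij}\psi_{k,ij}f_j\Big)^2.$$
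The eigenvalues of $\operatorname{Cov}(f)$ are $\lesssim1/D$, so the last double sum has mean $\lesssim p\rho/D$. The right side is therefore $O_p(p^2/M)$. This proves (18).

**Step 3: upper bounds.** By (18),
$$\Delta=O_p\big(\eta\log n+\sqrt{p/M}+p^{3/2}/M\big)=o_p(1).$$
Lemma 3(b) and (9) give $\|\hat\beta-\check\beta\|_\infty=O_p(\Delta)$ and $\|\hat\gamma-\tilde\gamma\|_2=O_p(M^{-1/2}+p/M)$. Also $\|\check\beta-\tilde\beta\|_\infty=O_p(\eta\log n)$. Together with Lemma 2, these prove (7).

**Step 4: lower bounds.** The proof of Theorem 2(a) applies to both links, after adding a common constant to all $\alpha_i$ to obtain density $\rho$. It gives the first term of each rate in (7). It also gives inconsistency if $\eta\log n\not\to0$.

The second terms can dominate the first, or fail to vanish, only when $p/\sqrt M\to\infty$. Passing to subsequences, we may therefore assume $\eta\log n\to0$ and $p/\sqrt M\to\infty$. We do not assume $p=o(M^{2/3})$.

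Use design (14) with the single pattern $\chi^3$, so that $\gamma,s_i\in\mathbb R^q$. Take $\gamma^*=0$ and equal $\alpha_i^*$ with $\mu_e=c_0\rho$, where $c_0$ is a small absolute constant. Then $w$ is constant, so (15) holds and $\|P\|_\infty\lesssim1$. Since $\mathcal T_3(u)=\mathcal T_3(g)=O_p(M^{-1/2})$, Lemma 3(c) and (18) give
$$\bar\tau_3=-\mathcal T_3(r)+o_p(p/M).$$
By (20) and (21), the first three terms of (17) contribute $o_p(p/M)$ to $\mathcal T_3(r)$.

In cell $b$ we have $g_e^1=\chi_e^3\tilde\tau_b$, where the $\tilde\tau_b$ are independent and identically distributed. Their variance is of order $p/M$ and their fourth moment is $O(p^2/M^2)$. The pattern $\chi^3$ equals $2$ on a third of each cell and $-1$ on the rest, so its square and its cube both average to $2$. Therefore
$$\mathcal T_3\{(g^1)^2\}=Y:=q^{-1}\sum_b\tilde\tau_b^2.$$
Since $q\to\infty$, we have $Y\asymp p/M$ with probability tending to one.

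The last term of (17) contributes at most $Cc_0Y+O_p(1/n)$, with $C$ absolute, and $1/n=o(p/M)$. For small $c_0$ we conclude that $|\bar\tau_3|\ge Y/4\gtrsim p/M$ with probability tending to one.

With $A=A_1$ and $s_i=0$, this is the error in one coordinate of $\hat\gamma$. With $A=A_2$, the designs $s_i\equiv\mathbf 1$ and $s_i\equiv-\mathbf 1$ have the same $\beta^*$, and their estimates of $\beta_1$ differ by $2\sqrt q\,|\bar\tau_3|$. So one of them has error $\gtrsim p^{3/2}/M$ with probability at least $1/2-o(1)$. This proves both the exactness of (7) and the necessity of $p=o(M^{2/3})$. ∎
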